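# CHORD DECOMPOSITION FOR THE COVERAGE THEOREM OF NOISE-INFORMED CONFORMAL PREDICTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Noise-Informed Conformal Prediction (NICP) calibrates a trajectory world model from noisy observations by adding sampled noise to the observed errors. Its main theorem states that the resulting sets cover the true error, in every dimension and for every norm, when the true and augmented errors are centered Gaussian. The existing proof delegates its one difficult step to Anderson's inequality, which is usually derived from the Brunn–Minkowski inequality or from Prékopa's theorem. This note proves the full theorem without citing any of these results. An exact identity shows that integrating out one Gaussian coordinate turns a symmetric convex set into a mixture of symmetric convex sets. Once every coordinate is gone, the comparison says only that a symmetric convex set containing a point also contains the origin.

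## 1 INTRODUCTION

Trajectory world models (Yin et al., 2025) predict a robot's next state from its current state and action. The states available for calibrating them come from an estimator, and correlated estimation noise can make the observed errors look smaller than the true ones. The NICP paper (Anonymous, 2027) compensates by augmenting each calibration error with a random vector. Its Theorem 1 shows that the augmented error has a covariance at least as large as that of the true error. Its main result, Theorem 2, turns this into finite-sample coverage.

The passage from covariance to coverage uses the following form of the inequality of Anderson (1955). If $X\sim\mathcal N(0,A)$ and $Y\sim\mathcal N(0,B)$ with $A\preceq B$, then for every norm $s$,

$$\mathbb P(s(X)\le t)\ \ge\ \mathbb P(s(Y)\le t),\qquad t\ge 0. \tag{1}$$

The rest of the proof is a covariance expansion and a rank count. Moreover, Theorem 2 itself implies (1), as Section 4.2 shows. A simpler proof of the theorem must therefore contain a simpler proof of (1).

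We give one by decomposing the chords of a convex set according to their lengths. The argument is a short induction whose inductive step is an identity.

The contributions of this note are: **i)** a proof of (1) that uses only the definition of convexity and Tonelli's theorem; **ii)** a self-contained proof of the NICP theorem under its original hypotheses, including singular covariances and tied scores; and **iii)** a derivation of the NICP paper's elliptical corollary from the same lemma.

## 2 RELATED WORK

**Gaussian Comparison on Convex Sets.** Anderson (1955) obtained (1) from the Brunn–Minkowski inequality; see Gardner (2002) for a survey. It also follows from the theorem of Prékopa (1973) that marginals of log-concave functions are log-concave. The simplest complete route we know proves Prékopa's theorem one variable at a time using level sets, following Brascamp & Lieb (1975); Lin (n.d.) gives an exposition along similar lines. This is the closest earlier argument, and we borrow both of those devices from it. Mixtures of symmetric convex sets were studied by Sherman (1955), Dharmadhikari & Jogdeo (1976) and Kanter (1977). Their stability under convolution and marginalization is classical, in a theory built on Brunn–Minkowski-type results. The convexity of the set where chords exceed a given length is familiar from Steiner symmetrization. What we add is the observation that this fact about chords, applied once per coordinate, already gives (1). Recent work extends (1) to certain nonsymmetric sets (Fogarty, 2026; Milman et al., 2026). Fogarty also recovers the symmetric case, using the Ehrhard–Borell inequality.

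**Conformal Coverage with Noisy Labels.** The rank argument for split conformal prediction is standard (Vovk et al., 2005; Lei et al., 2018). Einbinder et al. (2024) showed that coverage transfers from noisy scores to stochastically smaller clean scores. The augmentation and its covariance identity are due to Anonymous (2027). We reprove these short steps and claim no novelty for them.

## 3 PRELIMINARIES

**Symmetric convex sets.** A set $K$ is symmetric if $K=-K$. The empty set is allowed. We write $\mathbf 1_K$ for the indicator of $K$, and $|I|$ for the length of an interval $I$, with $|\emptyset|=0$. The relation $A\preceq B$ means that $B-A$ is positive semidefinite.

**Conformal quantile.** Fix $N\ge1$ and $\alpha\in(0,1)$, and put $k=\lceil (N+1)(1-\alpha)\rceil$. The conformal quantile of $r_1,\dots,r_N$ is the $k$-th smallest entry of the list $r_1,\dots,r_N,+\infty$.

## 4 METHODOLOGY

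### 4.1 PROBLEM STATEMENT

The setting is that of Anonymous (2027). Fix a time step and a measurable predictor $f_M:\mathbb R^{d_x}\to\mathbb R^d$. Trajectories $1,\dots,N$ are used for calibration and trajectory $N+1$ for testing. On trajectory $i$, the true input and output $x_i,y_i$ are observed as

$$x_i^{\rm obs}=x_i+\epsilon_i^x,\qquad y_i^{\rm obs}=y_i+\epsilon_i^y,$$

and the estimator reports a covariance $\Sigma_i^{x,\rm obs}$. As in that paper, every mean and covariance that appears is taken to be finite.

**Assumption 1.** *The tuples $T_i=(x_i,y_i,\epsilon_i^x,\epsilon_i^y,\Sigma_i^{x,\rm obs})$, $1\le i\le N+1$, are i.i.d., with $\mathbb E[\epsilon_i^x]=0$, $\mathbb E[\epsilon_i^y]=0$ and $\mathbb E[\Sigma_i^{x,\rm obs}]\succeq\operatorname{Cov}(\epsilon_i^x)$.*

The quantity to be covered is the unobserved error $e_i^{\rm true}=f_M(x_i^{\rm obs})-y_i$ at $i=N+1$.

### 4.2 COVERAGE BY AUGMENTATION

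**Assumption 2.** *The covariance matrices $\Sigma_i^\xi=\Psi(x_i^{\rm obs},\Sigma_i^{x,\rm obs},U_i;f_M)$ come from a fixed map $\Psi$ and from i.i.d. variables $U_i$ independent of the tuples. They satisfy*

$$\mathbb E[\Sigma_i^\xi]\succeq\operatorname{Cov}\big(f_M(x_i^{\rm obs})-f_M(x_i)\big).$$

NICP draws a centered vector $\xi_i$ with covariance $\Sigma_i^\xi$, using the same rule and fresh randomness on each trajectory. Thus the triples $(T_i,U_i,\xi_i)$ are i.i.d., and

$$\mathbb E[\xi_i\mid T_i,U_i]=0,\qquad \mathbb E[\xi_i\xi_i^\top\mid T_i,U_i]=\Sigma_i^\xi. \tag{2}$$

The vector $\xi_i$ need not be Gaussian. The augmented error is $e_i^{\rm aug}=f_M(x_i^{\rm obs})-y_i^{\rm obs}+\xi_i$. Both theorems below are from Anonymous (2027) and keep their original numbers.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $f_M(x_i)-y_i$ be uncorrelated with $\epsilon_i^y$. Then $e_i^{\rm aug}$ and $e_i^{\rm true}$ have the same mean, and $\operatorname{Cov}(e_i^{\rm aug})\succeq\operatorname{Cov}(e_i^{\rm true})$.*

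**Theorem 2.** *Suppose in addition that each of $e_i^{\rm true}$ and $e_i^{\rm aug}$ has a centered Gaussian law. Let $s$ be any norm on $\mathbb R^d$, and let $\widehat q$ be the conformal quantile of $s(e_1^{\rm aug}),\dots,s(e_N^{\rm aug})$. Then*

$$\mathbb P\big(s(e_{N+1}^{\rm true})\le\widehat q\,\big)\ge1-\alpha. \tag{3}$$

Equivalently, $\{y:s(f_M(x^{\rm obs}_{N+1})-y)\le\widehat q\,\}$ contains $y_{N+1}$ with probability at least $1-\alpha$. The two errors need not be jointly Gaussian, and their covariances may be singular. Appendix A contains the whole proof.

To see that Theorem 2 implies (1), take $f_M=0$, no observation noise, $y_i\sim\mathcal N(0,A)$ and independent $\xi_i\sim\mathcal N(0,B-A)$. Suppose (1) fails at $t$, and choose $1-\alpha$ strictly between its two sides. The law of large numbers gives $\mathbb P(\widehat q>t)\to0$ as $N\to\infty$. The coverage is at most $\mathbb P(s(X)\le t)+\mathbb P(\widehat q>t)$, which contradicts (3) for large $N$.

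### 4.3 CHORD DECOMPOSITION

Let $K$ be a closed symmetric convex set with points $(p,z)$, where $z$ is a scalar, and let $\varphi$ be the standard normal density. Cut $K$ down to the slab $\{\varphi(z)\ge h\}$. Let $K_{h,\ell}$ be the set of $p$ above which the remaining chord has length at least $\ell$. Reflecting or averaging parallel segments of length $\ell$ gives a segment of length $\ell$, so $K_{h,\ell}$ is symmetric and convex. Furthermore,

$$\int_{\mathbb R}\mathbf 1_K(p,z)\,\varphi(z)\,dz=\int_0^\infty\!\!\int_0^\infty\mathbf 1_{K_{h,\ell}}(p)\,d\ell\,dh.$$

So if one random vector is less likely than another to fall in each closed symmetric convex set, this remains true after an independent Gaussian coordinate is appended to both. Starting from the constant vectors $w$ and $0$ gives Lemma 1 of Appendix A, and averaging over $w$ gives (1).

## 5 COMPARISON OF PROOFS

All three routes in Table 1 share the covariance expansion, the averaging over a Gaussian shift and the rank count. They differ in how they show that a shift cannot increase the Gaussian probability of a symmetric convex set.

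Table 1: What each route must prove once its citations are unfolded.

| Route | Intermediate result | Steps needed |
|---|---|---|
| NICP paper, via Anderson | Brunn–Minkowski inequality in $\mathbb R^d$ | A proof of that inequality, then its application to intersections with level sets of the density |
| Brascamp–Lieb | Marginals preserve log-concavity | Induction, level sets, treatment of zero or infinite suprema, an exponential tilt to equalize two suprema, comparison of three chords, the AM–GM inequality |
| This note | The identity of Section 4.3 | Induction, level sets |

The saving over the second route has a specific cause. Chord length is concave only where the chord is nonempty. To integrate a concavity inequality over all levels, one must first normalize so that the two outer chords disappear at the same level. One must then pass from the arithmetic to the geometric mean to undo the normalization. By contrast, the sets $K_{h,\ell}$ are convex whichever chords are empty. Since the desired inequality is linear in $\mathbf 1_K$, it can be proved for each $K_{h,\ell}$ separately, and no concavity property of the marginal is needed.

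## 6 CONCLUSION AND LIMITATIONS

The NICP coverage theorem follows from a covariance expansion, an identity for chords and a rank count. The simplification lies in the middle step. That step proves less than Prékopa's theorem does, since it gives neither log-concavity nor any statement about nonsymmetric sets. Its ingredients are classical, and although we know of no earlier proof of (1) in this form, we cannot rule one out. The distributional hypotheses of NICP are unchanged.

## REFERENCES

T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society*, 6:170–176, 1955.

Anonymous. Noise-informed conformal prediction for trajectory world models. Submission to *ICLR*, 2027.

H. J. Brascamp and E. H. Lieb. Some inequalities for Gaussian measures and the long-range order of the one-dimensional plasma. In *Functional Integration and Its Applications*, pp. 1–14. Clarendon Press, 1975.

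S. W. Dharmadhikari and K. Jogdeo. Multivariate unimodality. *Annals of Statistics*, 4:607–613, 1976.

B.-S. Einbinder, S. Feldman, S. Bates, A. N. Angelopoulos, A. Gendler, and Y. Romano. Label noise robustness of conformal prediction. *Journal of Machine Learning Research*, 25(328):1–66, 2024.

C. Fefferman, M. Jodeit, and M. D. Perlman. A spherical surface measure inequality for convex sets. *Proceedings of the American Mathematical Society*, 33:114–119, 1972.

C. B. Fogarty. Gaussian comparison above the median. *arXiv:2607.06874*, 2026.

R. J. Gardner. The Brunn–Minkowski inequality. *Bulletin of the American Mathematical Society*, 39:355–405, 2002.

D. R. Jensen. Ordering ellipsoidal measures: Scale and peakedness orderings. *SIAM Journal on Applied Mathematics*, 44:1226–1231, 1984.

M. Kanter. Unimodality and dominance for symmetric random vectors. *Transactions of the American Mathematical Society*, 229:65–85, 1977.

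J. Lei, M. G'Sell, A. Rinaldo, R. J. Tibshirani, and L. Wasserman. Distribution-free predictive inference for regression. *Journal of the American Statistical Association*, 113:1094–1111, 2018.

D. K. Lin. Log-concavity is preserved under integration over a dimension. Online note, n.d. URL https://web.stanford.edu/~linkewei/blog/log-concavity-preserved/.

E. Milman, S. Nakamura, and H. Tsuji. Gaussian inequalities with different covariance matrices – the heterovariant Gaussian Brunn–Minkowski inequality. *arXiv:2610.13596*, 2026.

A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum (Szeged)*, 34:335–343, 1973.

S. Sherman. A theorem on convex sets with applications. *Annals of Mathematical Statistics*, 26:763–767, 1955.

V. Vovk, A. Gammerman, and G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

S. Yin, J. Wu, S. Huang, X. Su, X. He, J. Hao, and M. Long. Trajectory world models for heterogeneous environments. In *International Conference on Machine Learning*, 2025.

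## A PROOFS OF THE TWO THEOREMS

### A.1 Proof of Theorem 1

*Proof.* Drop the index $i$, and put $m=f_M(x)-y$, $u=f_M(x^{\rm obs})-f_M(x)$ and $v=\epsilon^y$. Then

$$e^{\rm true}=m+u,\qquad e^{\rm aug}=m+(u-v)+\xi.$$

The means agree because $v$ and $\xi$ are centered. By (2), $\xi$ is uncorrelated with $m,u,v$ and has covariance $\mathbb E[\Sigma^\xi]$. By hypothesis, $\operatorname{Cov}(m,u-v)=\operatorname{Cov}(m,u)$. All terms involving $m$ therefore cancel in the difference

$$\operatorname{Cov}(e^{\rm aug})-\operatorname{Cov}(e^{\rm true})=\operatorname{Cov}(u-v)+\big(\mathbb E[\Sigma^\xi]-\operatorname{Cov}(u)\big),$$

which is positive semidefinite by Assumption 2. □

### A.2 Proof of Theorem 2

Call a density $\varphi$ on $\mathbb R$ *symmetric unimodal* if, for each $h>0$, the set $\{\varphi\ge h\}$ is empty or an interval $[-a,a]$. The standard normal density is an example.

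**Lemma 1.** *Let $g=(g_1,\dots,g_n)$ have independent coordinates with symmetric unimodal densities. For every closed symmetric convex $K\subseteq\mathbb R^{d+n}$ and every $w\in\mathbb R^d$,*

$$\mathbb P\big((w,g)\in K\big)\le\mathbb P\big((0,g)\in K\big).$$

*Proof.* We use induction on $n$. For $n=0$, if $w\in K$ then $-w\in K$, and so their midpoint $0$ lies in $K$.

Let $n\ge1$, and let $\varphi$ be the density of $g_n$. For $p\in\mathbb R^{d+n-1}$ and $h,\ell>0$, define

$$I_h(p)=\{z\in\mathbb R:(p,z)\in K,\ \varphi(z)\ge h\},\qquad K_{h,\ell}=\{p:|I_h(p)|\ge\ell\}.$$

Each $I_h(p)$ is a compact interval or empty. Hence $p\in K_{h,\ell}$ exactly when, for some $c$, both points $(p,c\pm\ell/2)$ lie in the closed symmetric convex set $K\cap\{\varphi(z)\ge h\}$. The pairs $(p,c)$ with this property form a closed symmetric convex set on which $c$ is bounded. Its projection $K_{h,\ell}$ is therefore closed, symmetric and convex.

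By Tonelli's theorem, $|I_h(p)|$ is measurable in $(p,h)$, and

$$\int_{\mathbb R}\mathbf 1_K(p,z)\varphi(z)\,dz=\int_0^\infty|I_h(p)|\,dh=\int_0^\infty\!\!\int_0^\infty\mathbf 1_{K_{h,\ell}}(p)\,d\ell\,dh.$$

Set $p=(w,g_1,\dots,g_{n-1})$ and take expectations:

$$\mathbb P\big((w,g)\in K\big)=\int_0^\infty\!\!\int_0^\infty\mathbb P\big((w,g_1,\dots,g_{n-1})\in K_{h,\ell}\big)\,d\ell\,dh.$$

By the induction hypothesis, the integrand is largest at $w=0$. □

*Proof of Theorem 2.* Let $A$ and $B$ be the covariances of $e_{N+1}^{\rm true}$ and $e_{N+1}^{\rm aug}$. By Appendix A.1, $B-A\succeq0$. Take independent $g\sim\mathcal N(0,I_d)$ and $W\sim\mathcal N(0,B-A)$. Then $A^{1/2}g$ has the law of $e_{N+1}^{\rm true}$, and $W+A^{1/2}g$ has the law of $e_{N+1}^{\rm aug}$. Apply Lemma 1 to $K=\{(w,z):s(w+A^{1/2}z)\le t\}$ and average over $w=W$. This gives

$$\mathbb P\big(s(e_{N+1}^{\rm true})\le t\big)\ge\mathbb P\big(s(e_{N+1}^{\rm aug})\le t\big),\qquad 0\le t\le\infty. \tag{4}$$

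Put $r_i=s(e_i^{\rm aug})$. Call an index $j$ *low* if fewer than $k$ of $r_1,\dots,r_{N+1}$ are strictly smaller than $r_j$. The first $k$ indices in any increasing ordering of the scores are low. The scores are i.i.d., so each index is low with the same probability, which is thus at least $k/(N+1)$. The index $N+1$ is low exactly when $r_{N+1}\le\widehat q$.

Finally, $\widehat q$ is independent of $(e_{N+1}^{\rm true},e_{N+1}^{\rm aug})$. Averaging (4) over $t=\widehat q$ yields

$$\mathbb P\big(s(e_{N+1}^{\rm true})\le\widehat q\,\big)\ge\mathbb P(r_{N+1}\le\widehat q\,)\ge\frac{k}{N+1}\ge1-\alpha.\qquad\square$$

## B ELLIPTICAL ERRORS

This appendix is not needed for Theorem 2. The NICP paper also states the corollary below, which it proves by citing Jensen (1984). We derive it by the divergence-theorem method of Fefferman et al. (1972), with Lemma 1 as the geometric input.

**Corollary 1.** *Under the hypotheses of Theorem 1, suppose that $e_i^{\rm true}\overset d=RA^{1/2}\theta$ and $e_i^{\rm aug}\overset d=RB^{1/2}\theta$. Here $A,B\succeq0$, the vector $\theta$ is uniform on the unit sphere, and $R\ge0$ is independent of $\theta$. Then (3) holds for every norm $s$.*

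*Proof.* The claim is trivial if both errors vanish almost surely. Otherwise $0<\mathbb E[R^2]<\infty$, and the two covariances are $A$ and $B$ multiplied by $\mathbb E[R^2]/d$. Theorem 1 then gives $A\preceq B$.

Put $M_\tau=((1-\tau)A+\tau B)^{1/2}$. This is continuous on $[0,1]$. It is differentiable on $(0,1)$, where its kernel is always $\ker B$. Fix $t\ge0$ and $\delta>0$, let $g\sim\mathcal N(0,I_d)$ be independent of $\theta$, and define the smooth function $F(x)=\mathbb P(s(x+\delta g)\le t)$. Let $D$ be the closed Euclidean unit ball.

Apply Lemma 1, with $d$ coordinates uniform on $[-1,1]$ and $d$ standard normal coordinates, to the set

$$\{(w,b,z):b\in D,\ s(w+M_\tau b+\delta z)\le t\}.$$

It shows that $w\mapsto\int_DF(w+M_\tau b)\,db$ is largest at $0$. Hence $H_\tau=\int_D\nabla^2F(M_\tau b)\,db\preceq0$. The divergence theorem and the identity $M_\tau'M_\tau+M_\tau M_\tau'=B-A$ give

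$$\frac{d}{d\tau}\int_{\partial D}F(M_\tau b)\,d\sigma(b)=\int_{\partial D}\langle M_\tau'\nabla F(M_\tau b),b\rangle\,d\sigma(b)=\operatorname{tr}(M_\tau'H_\tau M_\tau)=\tfrac12\operatorname{tr}\big(H_\tau(B-A)\big)\le0,$$

where $\sigma$ is surface measure. Consequently,

$$\mathbb P\big(s(A^{1/2}\theta+\delta g)\le t\big)\ge\mathbb P\big(s(B^{1/2}\theta+\delta g)\le t\big).$$

Let $\delta\to0$. The inequality passes to the limit at common continuity points of the two limiting distribution functions, and then to all $t\ge0$ by right-continuity. Conditioning on $R$ gives (4). The remainder of the proof of Theorem 2 does not use Gaussianity, so (3) follows. □
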